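# Lower Bounds for Dual Characterizations of the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear semi-infinite system has a strong Slater point if and only if a certain point lies outside the closure of a cone built from its data. We determine how many closure conditions are needed to decide whether it has a Slater point. For sequences of linear inequalities in $\mathbb{R}^n$, and conditions whose generators each depend on finitely many inequalities, the answer is exactly $2n$, whatever the auxiliary spaces and however the conditions are combined. It follows that the known characterization by an evenly convex hull in $\mathbb{R}^{n+1}$ has the least dimension among those generated in this way by countably many compact sets. The number $2n$ remains exact for sequences of strict inequalities $f_t(x)<0$ given by proper lower semicontinuous convex functions, provided that each inequality has a $G_\delta$ solution set. Without this proviso, no finite number suffices when $n\geq 2$. For convex inequalities with semilinear solution sets, with no semicontinuity assumption, the number lies between $2^n$ and $4^n$.

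**Keywords** Slater condition · Strong Slater condition · Existence theorems · Evenly convex hull · Lower bounds

**Mathematics Subject Classification (2010)** 90C34 · 52A20 · 15A39 · 03E15

## 1 Introduction

We are concerned with existence theorems for a linear inequality system in $\mathbb{R}^n$,

$$\sigma:=\{\langle a_t,x\rangle\leq b_t,\ t\in T\}. \tag{1}$$

A solution $x$ is a Slater point of $\sigma$ if all the slacks $b_t-\langle a_t,x\rangle$ are positive, and a strong Slater point if their infimum is positive. The sets of solutions, Slater points and strong Slater points are written $F$, $F_S$ and $F_{SS}$. The Slater condition $F_S\neq\emptyset$ expresses the consistency of a system of strict inequalities, while the strong Slater condition $F_{SS}\neq\emptyset$ governs the stability of $F$ (see [8]). Christov and Todorov [2] showed that the two coincide when $T$ is compact Hausdorff and the coefficients are continuous.

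For arbitrary systems, each of the three sets has its own existence theorem:

$$F\neq\emptyset\iff(0_n,-1)\notin\operatorname{cl}\operatorname{cone}\{(a_t,b_t),\,t\in T\}, \tag{2}$$

$$F_{SS}\neq\emptyset\iff(0_n,0,-1)\notin\operatorname{cl}\operatorname{cone}\{(a_t,b_t,-1),\,t\in T;\ (0_n,1,-1)\}, \tag{3}$$

$$F_S\neq\emptyset\iff 0_{n+1}\notin\operatorname{eco}\{(a_t,b_t),\,t\in T;\ (0_n,1)\}. \tag{4}$$

The first goes back to Fan [4] and Zhu [18]. The last uses the evenly convex hull of Fenchel [5]; see [9] and [15, Theorem 3.2]. The second is due to Rodríguez and Vicente-Pérez [15, Theorem 3.3], who observed that one additional coordinate merges the two closure conditions coming from [7, Theorem 6.1] into one. For strict convex inequalities, previously studied in [6], they obtained a sufficient condition like Eq. 3 and a necessary condition like Eq. 4 [15, Theorem 5.2].

This raises two questions. Can further coordinates turn the Slater condition into a single closure condition too? Can some condition of either kind close the gap in the convex case? Both answers are negative.

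We know of no earlier lower bound on the number of such conditions. The closest results seem to be those of Le Roux and Pauly [12] and Kihara and Pauly [11], who showed that finding a point in a closed convex set, known to be non-empty, becomes strictly harder in the sense of Weihrauch reducibility as the dimension grows. Our problem is to decide non-emptiness, which for closed convex sets takes one condition in every dimension. We borrow from automata theory the hierarchy of parity conditions [16, 17].

Section 2 defines the admissible conditions for systems indexed by $\mathbb{N}$ and provides the tools for counting them. In Section 3 we prove that the Slater condition takes exactly $2n$ closure conditions, and we determine which combinations of closure conditions and evenly convex conditions can express it. We also show that countably many conditions do not suffice if they ignore the indexing, and that the equality $F_S=F_{SS}$ is not even a Borel property for $n\geq2$. Section 4 treats strict convex inequalities.

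## 2 Closure Conditions and Evenly Convex Conditions

Our notation for convex sets is that of [15]. In particular, for a non-empty set $X\subset\mathbb{R}^m$ we put $X^e:=\{y:\langle x,y\rangle<0,\ \forall x\in X\}$, so that $0_m\notin\operatorname{eco}X$ if and only if $X^e\neq\emptyset$. We write $\mathbb{N}:=\{1,2,\dots\}$ and $\dim\emptyset:=-1$. An $F_\sigma$ set is a countable union of closed sets, and a $G_\delta$ set is the complement of an $F_\sigma$ set.

Given a class $\mathcal{F}$ of extended real-valued functions on $\mathbb{R}^n$, we regard $\Theta:=\mathcal{F}^{\mathbb{N}}$ as the space of systems

$$\tau:=\{f_t(x)<0,\ t\in\mathbb{N}\},\qquad f_t\in\mathcal{F}. \tag{5}$$

When $\mathcal{F}$ is the class of affine functions, we identify $\sigma$ in Eq. 1 with the sequence $f_t=\langle a_t,\cdot\rangle-b_t$. The consistency of $\tau$ is then the Slater condition for $\sigma$.

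We give $\mathcal{F}$ the discrete topology and $\Theta$ the product topology, which is metrizable. A mapping on $\Theta$ is called *local* if it is locally constant, that is, if its value at each system is determined by finitely many inequalities of that system. No continuity, measurability or computability with respect to those inequalities is required.

**Definition 2.1**

(i) A *closure condition* is a statement $z\notin\operatorname{cl}\bigcup_{j\in J}\Gamma_j(\tau)$, where $z$ is a point of a normed space $Y$, $J$ is any set, and each $\Gamma_j$ is a local mapping whose values are subsets of $Y$.

(ii) An *evenly convex condition in* $\mathbb{R}^m$ is a statement $0_m\notin\operatorname{eco}\bigcup_{j\in\mathbb{N}}\Gamma_j(\tau)$, where each $\Gamma_j$ is a local mapping whose values are non-empty compact subsets of $\mathbb{R}^m$.

(iii) A family of conditions *characterizes* a property if any two systems satisfying the same members of the family agree on that property. For a finite family, this means that the property is a Boolean combination of its members.

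Convex and conical hulls may be inserted after the closure in (i), because the hull of a union is the union of the hulls of its finite subunions. Hence Eqs. 2 and 3 involve closure conditions, as do [15, Propositions 3.5–3.7], while Eq. 4 involves an evenly convex condition in $\mathbb{R}^{n+1}$.

**Lemma 2.2** *For $G\subset\Theta$, the assertions below are equivalent:*

(i) *$G$ is the set of systems satisfying some closure condition.*

(ii) *$G$ is an $F_\sigma$ set.*

(iii) *There are local mappings $r_1\leq r_2\leq\cdots$ from $\Theta$ to $\mathbb{N}$ such that $G=\{\tau:\sup_s r_s(\tau)<+\infty\}$.*

*Proof* $(i)\Rightarrow(ii)$ The function $d(\tau):=\inf_j\operatorname{dist}(z,\Gamma_j(\tau))$ is an infimum of locally constant functions. So the sets $\{d\geq1/r\}$, $r\in\mathbb{N}$, are closed, and their union is $G$.

$(ii)\Rightarrow(iii)$ Write $G=\bigcup_rP_r$ with each $P_r$ closed. Let $r_s(\tau)$ be the least $r\leq s$ such that some member of $P_r$ has the same first $s$ inequalities as $\tau$, and let $r_s(\tau):=s$ if there is none. This sequence is non-decreasing, and it is bounded by $r$ if $\tau\in P_r$. If $\tau\notin G$, each set $P_1\cup\dots\cup P_r$ misses a neighbourhood of $\tau$, so $r_s(\tau)\to+\infty$.

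$(iii)\Rightarrow(i)$ Take the condition $0\notin\operatorname{cl}\{1/r_s(\tau),\,s\in\mathbb{N}\}$. □

The last condition is the strong Slater condition for $\{0x\leq1/r_s(\tau),\,s\in\mathbb{N}\}$. In view of Eq. 3, counting closure conditions is thus the same as counting strong Slater conditions of auxiliary linear systems with local coefficients.

Two elementary facts will help us to recognize $F_\sigma$ sets. First, a local mapping whose values are closed subsets of $\mathbb{R}^m$ has a closed graph. By fixing for every $F_\sigma$ set a representation as a union of closed sets, we see that a local mapping with $F_\sigma$ values has an $F_\sigma$ graph. Second, the projection onto $\Theta$ of an $F_\sigma$ subset of $\Theta\times\mathbb{R}^m$ is $F_\sigma$, since projection along a compact factor is a closed mapping.

For $N\in\mathbb{N}$, let $\Omega_N:=\{0,\dots,N\}^{\mathbb{N}}$ with the product topology, and let $L(p):=\limsup_sp_s$ for $p\in\Omega_N$. The next lemma is a form of the known strictness of the parity hierarchy (cf. [16, 17]). We include a proof.

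**Lemma 2.3** *Let $G_1,\dots,G_c$ be $F_\sigma$ subsets of $\Omega_N$. If the parity of $L(p)$ is determined by the set $U(p):=\{i:p\in G_i\}$, then $c\geq N$.*

*Proof* For a finite word $w$ and $k\leq N$, let $X(w,k)$ be the compact set of sequences that begin with $w$ and continue with letters at most $k$. An $F_\sigma$ set that is not meagre in $X(w,k)$ contains $X(w',k)$ for some extension $w'$ of $w$ by letters at most $k$. Treating $G_1,\dots,G_c$ in turn, we find such an extension $w'$ for which each $G_i$ either contains $X(w',k)$ or is meagre in it. The sequences with $L(p)=k$ form a dense $G_\delta$ subset of $X(w',k)$. By Baire's theorem, there is $p^k\in X(w',k)$ with

$$L(p^k)=k,\qquad U(p^k)=\{i:X(w',k)\subset G_i\}.$$

Start with $k=N$ and the empty word, repeat the argument in $X(w',k-1)\subset X(w',k)$, and continue down to $k=0$. This gives $U(p^N)\subset U(p^{N-1})\subset\dots\subset U(p^0)$. All $N$ inclusions are strict because the parities alternate. □

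The upper bounds for lower semicontinuous data will come from the following result.

**Proposition 2.4** *Let $m\geq2$, and let $K_t$, $t\in\mathbb{N}$, be local mappings whose values are convex cones $K\subset\mathbb{R}^m\setminus\{0_m\}$, possibly empty, which are $G_\delta$ sets and satisfy*

$$K+\operatorname{cl}K\subset K. \tag{6}$$

*Then there are $F_\sigma$ sets $G_1\supset\dots\supset G_{2m-2}$ such that $\bigcap_tK_t(\tau)\neq\emptyset$ if and only if $\tau$ belongs to an even number of them.*

*Proof* Let $Z$ be the open set of systems for which finitely many of the cones $K_t$ already have empty intersection. The mapping $Q:=\bigcap_t\operatorname{cl}K_t$ has a closed graph. Outside $Z$, compactness of the unit sphere shows that $Q$ is a closed convex cone with $\dim Q\geq1$. For every $t$,

$$Q\cap K_t\neq\emptyset\ \Longrightarrow\ \operatorname{rint}Q\subset K_t. \tag{7}$$

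Indeed, if $x\in Q\cap K_t$ and $y\in\operatorname{rint}Q$, then $y-\lambda x\in Q$ for small $\lambda>0$, and $y=\lambda x+(y-\lambda x)\in K_t$ by Eq. 6.

For $1\leq k\leq m-1$, let $A_k$ be the set of systems for which $Q$ contains $k+1$ linearly independent vectors. Let $B_k$ be the set of systems for which $Q$ contains linearly independent vectors $y_1,\dots,y_k$ with $y_1+\dots+y_k\notin K_t$ for some $t$. Linear independence is an open condition, and the complement of $K_t$ has an $F_\sigma$ graph. Hence $A_k$ and $B_k$ are projections of $F_\sigma$ sets, and so they are $F_\sigma$. Put

$$G_1:=Z\cup A_1\cup B_1,\qquad G_{2k-1}:=(A_k\cup B_k)\setminus Z\ \ (k\geq2),\qquad G_{2k}:=A_k\setminus Z\ \ (k\geq1).$$

These $F_\sigma$ sets decrease, since $A_{k+1}\cup B_{k+1}\subset A_k$. There are three cases.

1. If $\tau\in Z$, the intersection of the cones is empty and $\tau$ belongs to $G_1$ only.
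2. If $\tau\notin Z$ and $\dim Q=m$, then $\tau$ belongs to all $2m-2$ sets. The intersection is non-empty, because $\operatorname{int}Q\subset\operatorname{int}\operatorname{cl}K_t\subset K_t$ for all $t$ by [14, Theorem 6.3].
3. If $\tau\notin Z$ and $\dim Q=k<m$, the sum of any $k$ linearly independent vectors of $Q$ lies in $\operatorname{rint}Q$. By Eq. 7, the intersection is empty if and only if $\tau\in B_k$. In that event $\tau$ belongs to $2k-1$ of the sets, and otherwise to $2k-2$. □

If $\Gamma$ is non-empty and compact, then $\Gamma^e$ is an open convex cone omitting the origin, and it satisfies Eq. 6. Taking $K_j:=\Gamma_j^e$, we obtain the following consequence.

**Corollary 2.5** *Every evenly convex condition in $\mathbb{R}^m$, $m\geq2$, is characterized by $2m-2$ closure conditions.*

## 3 Dual Characterizations of the Slater Condition

In this section $\Theta$ is the space of linear systems in $\mathbb{R}^n$, $n\geq1$, with $T=\mathbb{N}$.

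**Theorem 3.1** (Number of closure conditions for $F_S\neq\emptyset$)

(i) *There are $2n$ closure conditions, each implying the preceding one, such that $F_S\neq\emptyset$ if and only if an even number of them hold.*

(ii) *No family of fewer than $2n$ closure conditions characterizes $F_S\neq\emptyset$. This is so even among consistent systems with bounded rational coefficients in which each inequality involves a single variable.*

*Proof* (i) By Eq. 4, it suffices to apply Proposition 2.4 with $m=n+1$ and $K_t:=\{(a_t,b_t),(0_n,1)\}^e$.

(ii) Given $p\in\Omega_{2n}$ and $1\leq i\leq n$, define open intervals $I_{i,s}=\,]\alpha_{i,s},\beta_{i,s}[$ by $I_{i,0}:=\,]0,1[$ and

$$I_{i,s}:=\begin{cases}I_{i,s-1},&\text{if }p_s\leq2i-2,\\ \text{the open left third of }I_{i,s-1},&\text{if }p_s=2i-1,\\ \text{the open middle third of }I_{i,s-1},&\text{if }p_s\geq2i.\end{cases} \tag{8}$$

If $L(p)\leq2i-2$, these intervals are eventually constant. If $L(p)=2i-1$, their left endpoint is eventually constant and their length tends to zero. If $L(p)\geq2i$, then $\operatorname{cl}I_{i,s}\subset I_{i,s-1}$ for infinitely many $s$, so they have a common point by compactness. Therefore,

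$$\bigcap_sI_{i,s}=\emptyset\iff L(p)=2i-1. \tag{9}$$

Consider the system

$$\sigma_p:=\{-2^{-s}x_i\leq-2^{-s}\alpha_{i,s},\ \ 2^{-s}x_i\leq2^{-s}\beta_{i,s},\ \ 1\leq i\leq n,\ s\in\mathbb{N}\},$$

listed by increasing $s$. It is consistent and has the form stated in (ii). Its set of Slater points is $\prod_i\bigcap_sI_{i,s}$, which by Eq. 9 is non-empty exactly when $L(p)$ is even.

Each inequality of $\sigma_p$ depends on finitely many terms of $p$, so $p\mapsto\sigma_p$ is continuous. By Lemma 2.2, any $c$ closure conditions characterizing the Slater condition on these systems yield $c$ subsets of $\Omega_{2n}$ which are $F_\sigma$ and determine the parity of $L(p)$. Lemma 2.3 gives $c\geq2n$. □

**Example 3.2** Let $n=1$ and $\sigma=\{\alpha_t\leq x\leq\beta_t,\ t\in\mathbb{N}\}$, where $\alpha_s<\beta_t$ for all $s,t$. The second condition in Theorem 3.1 (i) says that $\sup_t\alpha_t<\inf_t\beta_t$. The first says that either this inequality holds or one of these two extrema is attained. Slater points fail to exist precisely when the first condition holds and the second does not.

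**Remark 3.3** The lower bound does not depend on locality. Owing to the factors $2^{-s}$, the mapping $p\mapsto\sigma_p$ is also continuous for uniform convergence of the coefficients, the topology used in stability theory [7, 8]. Hence (ii) remains true if each $\Gamma_j$ is allowed to be either local or lower semicontinuous for that topology, as $p\mapsto\operatorname{dist}(z,\Gamma_j(\sigma_p))$ is upper semicontinuous in both cases. The bound extends to every infinite index set by adding copies of $\langle0_n,x\rangle\leq1$. It also extends to continuous coefficients on $T=[1,+\infty[$, since linear interpolation between consecutive inequalities does not change $F_S$.

**Corollary 3.4** *Suppose that closure conditions are checked one at a time, each being chosen according to the previous answers. The least number of checks that decides $F_S\neq\emptyset$ in the worst case is $\lceil\log_2(2n+1)\rceil$.*

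*Proof* A decision tree of depth $q$ contains at most $2^q-1$ conditions, so $2^q-1\geq2n$. Conversely, binary search finds how many of the nested conditions in Theorem 3.1 (i) hold. □

We now allow evenly convex conditions as well. One such condition in $\mathbb{R}^{k+1}$ turns out to be worth exactly $2k$ closure conditions.

**Theorem 3.5** (Mixed characterizations of $F_S\neq\emptyset$) *Let $c,q\geq0$ and $n_1,\dots,n_q\geq1$ be integers. The Slater condition in $\mathbb{R}^n$ can be characterized by $c$ closure conditions together with $q$ evenly convex conditions in $\mathbb{R}^{n_1+1},\dots,\mathbb{R}^{n_q+1}$, respectively, if and only if*

$$c+2(n_1+\dots+n_q)\geq2n. \tag{10}$$

*Proof* Necessity follows from Corollary 2.5 and Theorem 3.1 (ii).

For sufficiency, let $G_1\supset\dots\supset G_{2n}$ be the sets from Theorem 3.1 (i). The Slater condition is the conjunction of the $n$ statements

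$$\sigma\notin G_{2k-1}\setminus G_{2k},\qquad1\leq k\leq n. \tag{11}$$

Each of them is characterized by two closure conditions. Each is also the Slater condition of an auxiliary system in one variable. To see this, let $(r_s)$ and $(r'_s)$ be given by Lemma 2.2 (iii) for $G_{2k-1}$ and $G_{2k}$. Put $p_s:=2$ if $r_{s+1}>r_s$, put $p_s:=1$ if $r_{s+1}=r_s$ and $r'_{s+1}>r'_s$, and put $p_s:=0$ otherwise. Then $L(p)=1$ if and only if $\sigma\in G_{2k-1}\setminus G_{2k}$. So the one-variable system $\sigma_p$ from the proof of Theorem 3.1 has a Slater point exactly when the $k$th statement holds, and its coefficients are local functions of $\sigma$.

By using separate variables, up to $n_i$ of these systems can be joined into one system in $\mathbb{R}^{n_i}$. By Eq. 4, its Slater condition is an evenly convex condition in $\mathbb{R}^{n_i+1}$. Since Eq. 10 gives $\lfloor c/2\rfloor+\sum_in_i\geq n$, all the statements in Eq. 11 can be accommodated. □

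In particular, no evenly convex condition in a space of smaller dimension can replace the one in Eq. 4. (An evenly convex condition in $\mathbb{R}$ fails only if it fails for finitely many of its generators. It is therefore a single closure condition, and is excluded too.)

The conditions in Theorem 3.1 (i) may use the enumeration of the inequalities, whereas those in Eqs. 2 and 3 depend only on the set $C(\sigma):=\{(a_t,b_t),\,t\in T\}$. Call a closure condition *index-free* if it reads

$$z\notin\operatorname{cl}\bigcup\{\Psi(S):S\subset C(\sigma),\ S\text{ finite}\}$$

for an arbitrary set-valued mapping $\Psi$. For these conditions the obstruction is much stronger.

**Proposition 3.6** *No countable family of index-free closure conditions characterizes $F_S\neq\emptyset$.*

*Proof* Let $(z_i,\Psi_i)$, $i\in\mathbb{N}$, be the data of the conditions. For $V\subset\mathbb{R}^{n+1}$, let $d_i(V)$ be the infimum of $\operatorname{dist}(z_i,\Psi_i(S))$ over the finite sets $S\subset V$. The $i$th condition is $d_i(C(\sigma))>0$.

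For $u\in\mathbb{R}$, let $V_u$ consist of the coefficient vectors of $-x_1\leq-\alpha$ for $\alpha<u$, and of $x_1\leq\beta$ for $\beta>u$. Let $V_u^+$ be obtained by adding the vector of $-x_1\leq-u$. Every finite subset of $V_u^+$ lies in $V_{u'}$ for all $u'>u$ close enough to $u$. Hence, if $d_i(V_u^+)<\rho<d_i(V_u)$ with $\rho$ rational, then $u$ is isolated from the right in the set $\{u':d_i(V_{u'})>\rho\}$. A subset of $\mathbb{R}$ has at most countably many such points. We can thus fix $u$ with $d_i(V_u^+)=d_i(V_u)$ for all $i$.

Choose a countable system $\sigma$ with $C(\sigma)\subset V_u$ which contains $x_1\leq u+1/k$ for every $k\in\mathbb{N}$ and satisfies $d_i(C(\sigma))=d_i(V_u)$ for all $i$. Every point with $x_1=u$ is a Slater point of $\sigma$. Adding $-x_1\leq-u$ leaves no Slater point, but by monotonicity it changes none of the values $d_i$. □

In [15, Proposition 2.5 (i)], the equality $F_S=F_{SS}$ is described by a condition that quantifies over all Slater points. Our next result shows that it cannot be obtained from closure conditions and evenly convex conditions by negations and countable conjunctions, however often these are iterated.

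**Proposition 3.7** *For $n\geq2$, the set of systems with $F_S=F_{SS}$ is not a Borel subset of $\Theta$.*

*Proof* A tree is a set of finite words over $\mathbb{N}$ that is closed under taking initial segments. In the space of trees, with the topology of pointwise convergence of indicator functions, the set of trees having an infinite branch is complete analytic and hence not Borel [10, Theorem 27.1].

Fix intervals $J_w=[q_w-\rho_w,q_w+\rho_w]$, $0<\rho_w\leq1$, indexed by the finite words $w$, such that the intervals of the one-letter extensions of $w$ are pairwise disjoint and lie within distance $2^{-|w|}\rho_w$ of $q_w$. Here $|w|$ is the length of $w$. For $q\in\mathbb{R}$, consider the affine function

$$h_q(x):=x_2-2qx_1+q^2=(x_2-x_1^2)+(x_1-q)^2.$$

Given a tree $\mathcal{T}$, put $\eta_w:=2^{-|w|}$ if $w\in\mathcal{T}$, and $\eta_w:=1$ otherwise. The countable system

$$\{-jh_q(x)\leq1,\ j\in\mathbb{N},\ q\in\mathbb{Q};\quad-\rho_w^{-2}h_{q_w}(x)\leq\eta_w,\ w\text{ a finite word}\}$$

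depends continuously on $\mathcal{T}$ and has $F=F_S=\{x:x_2\geq x_1^2\}$. A point $x\in F_S$ lies outside $F_{SS}$ if and only if

$$x_2=x_1^2\quad\text{and}\quad\inf_w\left\{\rho_w^{-2}(x_1-q_w)^2+\eta_w\right\}=0. \tag{12}$$

If Eq. 12 holds, then $x_1\in J_w$ for arbitrarily long words $w\in\mathcal{T}$. Incomparable words have disjoint intervals, so these words lie on an infinite branch. Conversely, the intervals along an infinite branch have a common point $x_1$, and $|x_1-q_w|\leq2^{-|w|}\rho_w$ along that branch. This gives Eq. 12 with $x_2:=x_1^2$. So $F_S\neq F_{SS}$ exactly when $\mathcal{T}$ has an infinite branch. □

## 4 Application to Strict Convex Inequality Systems

Let the functions $f_t$ in Eq. 5 be proper, lower semicontinuous and convex, with conjugates $f_t^*$. According to [15, Theorem 5.2], the first of the conditions

$$(0_n,0,-1)\notin\operatorname{cl}\operatorname{cone}\Big[\Big(\bigcup_t\operatorname{epi}f_t^*\times\{-1\}\Big)\cup\{(0_n,1,-1)\}\Big],$$

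$$0_{n+1}\notin\operatorname{eco}\Big[\Big(\bigcup_t\operatorname{epi}f_t^*\Big)\cup\{(0_n,1)\}\Big]$$

is sufficient for the consistency of $\tau$, and the second is necessary. Both fall under Definition 2.1, since each epigraph is a countable union of non-empty compact sets. We now determine what an exact characterization requires.

**Theorem 4.1** (Lower semicontinuous convex inequalities) *Let $\mathcal{F}_0$ be the class of proper lower semicontinuous convex functions on $\mathbb{R}^n$, and let $\mathcal{F}_1$ consist of those $f\in\mathcal{F}_0$ for which $\{f<0\}$ is a $G_\delta$ set.*

(i) *On $\mathcal{F}_1^{\mathbb{N}}$, the least number of closure conditions characterizing consistency is $2n$.*

(ii) *On $\mathcal{F}_0^{\mathbb{N}}$, consistency is a countable conjunction of closure conditions.*

(iii) *If $n\geq2$, no finite family of closure conditions and evenly convex conditions, in any dimensions, characterizes consistency on $\mathcal{F}_0^{\mathbb{N}}$.*

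*Proof* For $f\in\mathcal{F}_0$, the function $\widetilde f(y,-\lambda):=\lambda f(y/\lambda)$ is lower semicontinuous, subadditive and positively homogeneous on the open halfspace $\{(y,-\lambda):\lambda>0\}$. Consider the convex cone

$$K_f:=\{\widetilde f<0\}=\{\lambda(x,-1):\lambda>0,\ f(x)<0\}.$$

It is an $F_\sigma$ set, and it is also $G_\delta$ if $f\in\mathcal{F}_1$. If $u,v_j\in K_f$ and $v_j\to v$, then $u+v$ lies in the open halfspace and

$$\widetilde f(u+v)\leq\liminf_j\widetilde f(u+v_j)\leq\widetilde f(u)<0.$$

So $K_f$ satisfies Eq. 6. Moreover, $\tau$ is consistent if and only if $\bigcap_tK_{f_t}\neq\emptyset$.

(i) Proposition 2.4 gives the upper bound. The lower bound follows from Theorem 3.1 (ii), because affine functions belong to $\mathcal{F}_1$.

(ii) Let $Q:=\bigcap_t\operatorname{cl}K_{f_t}$. The proof of Eq. 7 did not use the $G_\delta$ assumption. Hence $\tau$ is consistent if and only if $Q\cap K_{f_t}\neq\emptyset$ for every $t$. For fixed $t$, this condition defines the projection of an $F_\sigma$ subset of $\Theta\times\mathbb{R}^{n+1}$, and Lemma 2.2 applies.

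(iii) By Corollary 2.5 and the observation after Theorem 3.5, we need only consider closure conditions. By Lemmas 2.2 and 2.3, it suffices to construct, for every $N$, a continuous mapping $p\mapsto\tau_p$ on $\Omega_N$ such that $\tau_p$ is consistent exactly when $L(p)$ is even. We may take $n=2$, as further variables can be left free. We use the familiar device of encoding sets in the extreme points of a disc.

Let $\gamma$ be a homeomorphism from the Cantor space $\Omega_N$ onto a subset of the unit circle. Given $A=\bigcup_rP_r\subset\Omega_N$ with each $P_r$ closed, the set

$$M:=(\gamma(\Omega_N)\times\{0\})\cup\bigcup_r(\gamma(P_r)\times\{-1/r\})$$

is compact. Hence $f_A(x):=\inf\{\rho:(x,\rho)\in\operatorname{conv}M\}$ belongs to $\mathcal{F}_0$. Since $\gamma(p)$ is an extreme point of the disc, a convex combination of points of $M$ lying over $\gamma(p)$ involves only points over $\gamma(p)$. Thus

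$$f_A(\gamma(p))<0\iff p\in A.$$

Now $L(p)$ is even if and only if $p$ belongs to all the $F_\sigma$ sets

$$A_{k,s}:=\{p:L(p)<k\}\cup\{p:p_j>k\text{ for some }j\geq s\},\qquad k\leq N\text{ odd},\ s\in\mathbb{N}.$$

By uniform continuity, there are numbers $\omega_s\to0$ such that $\|\gamma(p)-\gamma(p')\|<\omega_s$ whenever $p$ and $p'$ share their first $s$ terms. Let $\tau_p$ consist, in a fixed order, of all the inequalities $f_{A_{k,s}}(x)<0$ together with

$$\|x-\gamma(p_1,\dots,p_s,0,0,\dots)\|-\omega_s<0,\qquad s\in\mathbb{N}.$$

The only common solution of the latter is $\gamma(p)$, so $\tau_p$ is consistent if and only if $L(p)$ is even. Each inequality depends on finitely many terms of $p$, as required. □

The class $\mathcal{F}_1$ contains the members of $\mathcal{F}_0$ that are finite-valued, or continuous relative to a closed effective domain, or semialgebraic. It equals $\mathcal{F}_0$ when $n=1$, so the restriction on $n$ in (iii) is needed.

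Finally, we examine the role of lower semicontinuity. A set is *semilinear* if it is a finite Boolean combination of open halfspaces. An example is the solution set of a *lexicographic inequality* $(\ell_1(x),\dots,\ell_r(x))<_L0_r$ (see [13]), which requires that the affine functions $\ell_i$ do not all vanish at $x$ and that the first non-zero value be negative. Every non-empty convex set $S$ equals $\{f<0\}$ for the convex function with value $-1$ on $S$ and $+\infty$ elsewhere.

Semilinear sets are $G_\delta$, so $2n$ conditions suffice for them when the functions are lower semicontinuous. Without that assumption the number becomes exponential. The restarting device in the proof below is in the spirit of the multiplication of Wadge degrees [3], and the descending chain of flats is a variant of facial reduction [1].

**Theorem 4.2** (Convex inequalities without semicontinuity) *Let $\mathcal{F}$ be the class of proper convex functions $f$ on $\mathbb{R}^n$ such that $\{f<0\}$ is semilinear. The least number $\kappa_n$ of closure conditions characterizing consistency on $\mathcal{F}^{\mathbb{N}}$ satisfies*

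$$2^n\leq\kappa_n\leq2\binom{2n}{n}\leq4^n.$$

*The same bounds hold for sequences of lexicographic inequalities.*

*Proof* *Lower bound.* Let $N:=2^n$. We assign to each finite word $w$ over $\{0,\dots,N\}$ a set $S(w)\subset[0,1]^n$ such that:

(a) $S(w)$ has non-empty interior and is defined by finitely many lexicographic inequalities;

(b) $S(w')\subset S(w)$ whenever $w'$ extends $w$;

(c) for $p\in\Omega_N$, one has $\bigcap_sS(p_1\dots p_s)\neq\emptyset$ if and only if $L(p)$ is even.

Listing the inequalities of $S(p_1),S(p_1p_2),\dots$ then gives a system that depends continuously on $p$, and Lemmas 2.2 and 2.3 yield the bound.

For $n=1$, take the intervals in Eq. 8. Suppose that $S$ has been constructed in $\mathbb{R}^n$. For each word $v$ over $\{0,\dots,N\}$, fix an affine bijection $\varphi_v$ of $\mathbb{R}^n$ with $\varphi_v([0,1]^n)\subset S(v)$.

Let $w$ be a word over $\{0,\dots,2N\}$. Call a letter *high* if it is at least $N$, and *low* otherwise. Let $w^+$ be the word formed by the high letters of $w$, each decreased by $N$. Let $w^-$ be the part of $w$ after its last high letter, or $w$ itself if there is none. Starting from $]0,1[$, take the open left third at each low letter and the open middle third at each high letter, and call the resulting interval $]\alpha,\beta[$. Define

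$$S'(w):=\big(S(w^+)\times\,]\alpha,\beta[\,\big)\cup\big(\varphi_{w^+}(S(w^-))\times\{\alpha\}\big)\subset[0,1]^{n+1}.$$

In the variables $(x,u)$, this set is defined by the inequalities of $S(w^+)$, the inequality $u<\beta$, and the inequalities $(\alpha-u,\ell(\varphi_{w^+}^{-1}(x)))<_L0$, where $\ell(x)<_L0$ runs over those of $S(w^-)$. This gives (a).

Appending a low letter leaves $w^+$ and $\alpha$ unchanged, decreases $\beta$ and does not enlarge $S(w^-)$. Appending a high letter produces a subset of $S(w^+)\times\,]\alpha,\beta[$. This gives (b).

For (c), let $w$ run over the initial segments of $p\in\Omega_{2N}$. If $L(p)<N$, then $w^+$ and $\alpha$ are eventually constant and $\beta\to\alpha$. The intersection of the sets $S'(w)$ is therefore an affine copy of the intersection of the sets $S(w^-)$ along a tail of $p$. It is non-empty exactly when $L(p)$ is even. If $L(p)\geq N$, there are infinitely many high letters, and the intersection is the product of $\bigcap_wS(w^+)$ with the single point common to the intervals. It is non-empty exactly when $L(p)-N$ is even. As $N$ is even, (c) follows.

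*Upper bound.* Put $C_t:=\{f_t<0\}$. For each semilinear set, fix finitely many hyperplanes such that the set is a Boolean combination of the open halfspaces they bound. Let $\mathcal{H}$ be the countable family of hyperplanes thus attached to $C_1,C_2,\dots$. Let $\mathcal{A}$ consist of their finite intersections together with $\mathbb{R}^n$ and $\emptyset$. The family $\mathcal{A}$ is closed under arbitrary intersections, by finite dimensionality, and its members can be enumerated by local mappings of $\tau$. For $A\in\mathcal{A}$, define the closed convex set

$$R(A):=\bigcap_t\operatorname{cl}(C_t\cap A).$$

Let $A_0:=\mathbb{R}^n$, and let $A_{i+1}$ be the smallest member of $\mathcal{A}$ containing $R(A_i)$. Both $A_i$ and $R(A_i)$ decrease with $i$ and contain all the solutions of $\tau$. Put $j_i:=\dim A_i$ and $k_i:=\dim R(A_i)$. If $j_{i+1}=j_i$, the chain is constant from $A_i$ on. If $k_{i+1}=k_i$, then $R(A_{i+1})$ and $R(A_i)$ have the same affine hull, so the chain is constant from $A_{i+1}$ on. In any event $A_{n+2}=A_{n+1}$.

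We claim that $\tau$ is consistent if and only if $A:=A_{n+1}$ is non-empty. Necessity is clear. If $A\neq\emptyset$, then $R(A)\neq\emptyset$, and a member of $\mathcal{H}$ contains $R(A)$ only if it contains $A$. By Baire's theorem, some $x\in R(A)$ avoids all the members of $\mathcal{H}$ that do not contain $A$. For each $t$, membership in $C_t$ is then constant on a neighbourhood of $x$ in $A$. Since $x\in\operatorname{cl}(C_t\cap A)$, we get $x\in C_t$, which proves the claim.

So consistency is determined by the *type*

$$\theta(\tau):=(k_0,-j_1,k_1,-j_2,\dots,k_n,-j_{n+1}).$$

Given $\theta'=(k'_0,-j'_1,\dots,k'_n,-j'_{n+1})$ with all $k'_i,j'_i\in\{-1,\dots,n\}$, let $E_{\theta'}$ be the set of systems for which there are $A'_0=\mathbb{R}^n,A'_1,\dots,A'_{n+1}\in\mathcal{A}$ with

$$\dim A'_{i+1}=j'_{i+1},\qquad\dim\big(R(A'_i)\cap A'_{i+1}\big)\geq k'_i,\qquad0\leq i\leq n.$$

For each of the countably many choices of indices in the enumeration of $\mathcal{A}$, the first requirement is local and the second asks for affinely independent points in the value of a mapping with closed graph. Hence $E_{\theta'}$ is $F_\sigma$. Clearly $\tau\in E_{\theta(\tau)}$.

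Moreover, $\tau\in E_{\theta'}$ implies $\theta'\leq_L\theta(\tau)$ in the lexicographic order. Indeed, if $A'_i=A_i$, then $k'_i\leq k_i$. If also $k'_i=k_i$, then $R(A_i)\subset A'_{i+1}$, and so $A_{i+1}\subset A'_{i+1}$. Thus $-j'_{i+1}\leq-j_{i+1}$, with equality only if $A'_{i+1}=A_{i+1}$, and the argument can be repeated. Consequently, the systems of type $\theta$ form the set $E_\theta\setminus\bigcup_{\theta'>_L\theta}E_{\theta'}$, which is characterized by two closure conditions.

For an inconsistent system, let $r$ be the first index with $k_r=-1$. The chain cannot become constant before it reaches $\emptyset$. Hence $n>j_1>\dots>j_r\geq0$ and $n>k_0>\dots>k_{r-1}\geq0$, while all later dimensions equal $-1$. The type is thus determined by two $r$-element subsets of $\{0,\dots,n-1\}$. There are at most $\sum_r\binom nr^2=\binom{2n}n$ such types, and the upper bound follows. □

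Unlike the value $2n$ in Theorems 3.1 and 4.1 (i), the exact value of $\kappa_n$ is not determined here for $n\geq2$.
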